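\documentclass[10pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\U{\mathbb{U}}
\def\one{\mathbf{1}}

\begin{document}

\title{The price of a short horizon in linear model predictive control with a generalized terminal state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract - A generalized terminal state constraint lets the predictions of a Model Predictive Control (MPC) law end at any steady state, so that the horizon $N$ can be much shorter than the minimum time $T$ needed to reach the target. This paper determines how much closed-loop time is lost in exchange. It covers controllable linear plants with $n\leq N$ states and compact convex constraints having the origin in their interior, and it counts the time until the target can be imposed as terminal state, plus $N$. A static convex MPC law, whose constraints are tightened gradually along the horizon, is shown to be within a factor $O(n^2)$ of the fastest scheme with the same horizon and a steady-state terminal constraint. This holds for every such plant, every target in the tightened set and every initial state at which the law is feasible. For $T\geq N$ its time is at most $N(CT/N)^n$, and on some plants every such scheme needs $N(cT/N)^n$. The constants depend only on the tightening margin and on the asymmetry of the constraints. For single-input transfers between steady states, a product formula shows that the generalized constraint frees the horizon from exactly one time constant, the slowest, up to factors polynomial in $n$. A transient bound for convex economic costs is also proved, and an example shows that the untightened receding horizon law can stall forever, however large its terminal weight.}

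\section{Introduction}\label{S:Intro}

A Model Predictive Control (MPC) law computes its input by solving, at every time step, a finite horizon optimal control problem (FHOCP) over $N$ future steps. The simplest way to keep this problem feasible is to force the last predicted state to coincide with the target \cite{MRRS00}. The horizon must then be at least as long as the minimum time $T$ in which the target can be reached.

A generalized terminal state constraint only asks the prediction to end at \emph{some} steady state, and a terminal cost moves this steady state toward the target as time goes on. In \emph{tracking MPC} the idea goes back to Limon et al.\ \cite{LAAC08} and Ferramosca et al.\ \cite{FLAAC09}; see \cite{Krupa24} for a survey. Fagiano and Teel \cite{FT12} developed it in a framework that also includes \emph{economic MPC}. They proved that the terminal cost becomes nearly optimal in finite time, provided that every steady state can be improved within the horizon and that the controller holds its old prediction whenever the new one makes too little progress. In their examples the short horizon costs little time. Later work introduced self-tuning weights and terminal regions \cite{MAA13,MAA14}, as well as periodic references \cite{KMA20a,KMA20b}.

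The practical value of the approach rests on a trade-off that these results leave open: how much slower does the closed loop become when $N$ is much smaller than $T$? Local optimality is established in \cite{FLAAC09} and exponential stability in \cite{KMA20a}. Transient cost bounds that approach optimality as $N\to\infty$ are given in \cite{KKGMA23}. The constants in such results depend on local controllability estimates for the plant. To our knowledge, they have not been related to $T$, and no matching lower bound over all designs has been given.

We settle this trade-off for controllable linear plants with $n$ states, compact convex constraints containing the origin in their interior, and horizons $N\geq n$. Performance is measured by the \emph{capture time}, which is $N$ plus the first time at which the target can be reached within the horizon. We use a static MPC law whose constraints are tightened linearly along the horizon, up to a relative margin $\sigma$. The upper bounds below hold for targets that respect this margin and for initial states at which the law is feasible. The number $\kappa\geq1$ measures the asymmetry of the constraints, and equals one if they are symmetric.
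\begin{itemize}
\item On every plant, the capture time of this law is at most $27\kappa n^2/\sigma$ times that of the best scheme with horizon $N$ and a steady-state terminal constraint, whatever cost, memory or precomputation that scheme uses (Theorem \ref{T:instance}).
\item For $T\geq N$, the capture time is at most $5\kappa(n+2)\sigma^{-1}N(8eT/N)^n$. This bound does not involve the stability of the plant, its number of inputs or its distance from uncontrollability. On a chain of integrators, every such scheme needs at least $\frac12N\big(T/(8eN)\big)^n$ steps (Theorem \ref{T:worst}).
\item For a single input and a transfer between steady states, the capture time is governed by $N\prod_j\max(1,T_j/N)$, where $T_1\geq\dots\geq T_n$ are the time constants of a linear-quadratic regulator fitted to the constraints. Up to factors polynomial in $n$, in both time and horizon, a transfer of the size of the constraint set suffers no slowdown exactly when $N$ covers $T_2$ (Theorem \ref{T:constants}).
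\item With a convex economic cost, the same law enjoys an explicit bound on its accumulated loss (Theorem \ref{T:economic}). If neither tightening nor holding is used, the receding horizon law of \cite{FT12} can stall on a linear convex problem, for all large terminal weights (Proposition \ref{P:stall}).
\end{itemize}

The core of the paper consists of two inequalities, which compare the amplitudes of rest-to-rest motions of different durations uniformly over all plants (Propositions \ref{P:cut} and \ref{P:compress}). They are related in spirit to Seidman's asymptotics for the cost of fast controls \cite{Sei88}, which concern a fixed plant, and to the Tur\'an--Nazarov inequality \cite{Naz94}, whose constant involves the real parts of the exponents. Several tools are borrowed. Tightening along the horizon comes from robust MPC \cite{CRZ01,LAC02}, norms are used as terminal costs in \cite{FLAAC09}, and cascades of moving averages are standard in trajectory generation \cite{BM12}. We also use the maximal-volume principle \cite{GT01} and a Hankel operator argument of Boyd and Doyle \cite{BD87}.

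Section \ref{S:ProFor} states the problem and Section \ref{S:Taper} introduces the control law. The guarantees and the matching limits are proved in Section \ref{S:Main}. Examples follow in Section \ref{S:Example} and conclusions in Section \ref{S:Conclusions}.

\section{Notation and problem formulation}\label{S:ProFor}

We consider the constrained system
\begin{equation}\label{E:system}
x(t+1)=Ax(t)+Bu(t),\qquad z(t)\doteq(x(t),u(t))\in\cZ,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. A \emph{trajectory} is a sequence $z(\cdot)$ satisfying the difference equation, and it is \emph{admissible} if its values lie in $\cZ$. We write $E_0z\doteq x$ and $E_1z\doteq Ax+Bu$. The steady states form the subspace $\cS\doteq\{z:E_0z=E_1z\}$. The next assumption is in force throughout.

\begin{assumption}\label{A:plant}(Plant, constraints and horizon)
\begin{description}
\item[I)] $(A,B)$ is controllable;
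\item[II)] $\cZ$ is compact and convex, and contains the origin in its interior;
\item[III)] $N\geq n$.
\end{description}
\end{assumption}

By I), $\cS$ has dimension $m$. Let $\|\cdot\|$ be the norm whose unit ball is $\cZ\cap(-\cZ)$, and let $\kappa\doteq\max_{z\in\cZ}\|z\|$. Any two points of $\cZ$ are at distance at most $2\kappa$. The target is a steady state $z^s=(x^s,u^s)\in\cS\cap\cZ$.

\begin{definition}(Plans and feasibility sets)
A plan from $x$ is an admissible trajectory $z(j)$, $j\geq0$, with initial state $x$, which equals some $s\in\cS$ for all $j\geq N$. We say that it ends at $s$. The set $\cF$ consists of the states from which a plan exists, and $\cF^s$ of those from which a plan ending at $z^s$ exists.
\end{definition}

As in \cite{FT12}, $\cF$ and $\cF^s$ are the feasibility sets of the generalized and of the fixed terminal state constraint, respectively.

\begin{definition}\label{D:capture}(Schemes and capture time)
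A horizon-$N$ scheme is any rule that generates an admissible trajectory with $x(t)\in\cF$ for all $t\geq0$. Its capture time is
\[
N+\min\{t\geq0:x(t)\in\cF^s\},
\]
or $+\infty$ if no such $t$ exists. For a given $x(0)$, $\tau_N^*$ is the least capture time among all horizon-$N$ schemes, and $T$ is the least number of steps in which an admissible trajectory reaches $x^s$.
\end{definition}

Every MPC law with horizon $N$ and a generalized terminal state constraint is a horizon-$N$ scheme. The capture time is the instant at which the target is reached if the first plan ending at $z^s$ is carried out. In particular, $\tau_N^*\geq\max(T,N)$. Conversely, a scheme that reaches $x^s$ at time $t$ has capture time at most $\max(t,N)$.

The analysis is based on the following family of norms.

\begin{definition}\label{D:maneuver}(Maneuvers)
A maneuver of length $M$ ending at $s\in\cS$ is a trajectory $w(j)$, $j\in\mathbb{Z}$, not necessarily admissible, with $w(j)=0$ for $j<0$ and $w(j)=s$ for $j\geq M$. Its amplitude is $\max_j\|w(j)\|$. The least amplitude of such a maneuver is denoted by $\|s\|_M$, with $\|s\|_M=+\infty$ if there is none.
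\end{definition}

Note that the state of a maneuver is zero at $j=0$. The value $\|s\|_M$ is nonincreasing in $M$ and is at least $\|s\|$. By controllability, $\|\cdot\|_M$ is a norm on $\cS$ for $M\geq n$.

A maneuver can be encoded by the vector polynomial $W(q)=\sum_j(w(j)-w(j-1))q^j$, where $q$ stands for the unit delay. This gives a bijection between the maneuvers of length $M$ ending at $s$ and the real polynomials such that
\begin{equation}\label{E:poly}
(E_0-qE_1)W(q)=0,\qquad \deg W\leq M,\qquad W(1)=s.
\end{equation}
The amplitude is at most the sum of the norms of the coefficients of $W$. For a scalar polynomial $h$, $|h|_1$ denotes the sum of the moduli of its coefficients, so that $|hh'|_1\leq|h|_1|h'|_1$. The moving average $a_L(q)\doteq(1+q+\dots+q^{L-1})/L$ satisfies
\begin{equation}\label{E:average}
a_L(1)=|a_L|_1=1,\qquad |(1-q)a_L|_1=2/L.
\end{equation}
We will often use the inequality $\lfloor N/n\rfloor\geq N/(2n)$.

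\section{Generalized terminal state constraint with tapering}\label{S:Taper}

Fix a margin $\sigma\in(0,1)$, and assume from now on that $z^s\in(1-\sigma)\cZ$. Let $l:\cZ\to\R$ and $\varphi:\cS\cap\cZ\to\R$ be continuous convex functions, and let $\beta>0$. We consider the FHOCP
\begin{subequations}\label{E:FHOCP}
\begin{align}
&\cP(x(t)):\quad\min\ \sum_{j=0}^{N-1}l(z(j|t))+\beta\,\varphi(z(N|t))\\
&\text{subject to}\nonumber\\
&E_0z(0|t)=x(t)\\
&E_0z(j+1|t)=E_1z(j|t),\quad j=0,\dots,N-1\\
&z(j|t)\in(1-\sigma j/N)\,\cZ,\quad j=0,\dots,N\label{E:taper}\\
&z(N|t)\in\cS.
\end{align}
\end{subequations}
This is a convex problem with a compact feasible set. We denote by $\cF_\sigma$ the set of states at which it is feasible. Scaling a plan by $1-\sigma$ shows that $(1-\sigma)\cF\subseteq\cF_\sigma\subseteq\cF$.

\medskip
\noindent\textbf{Algorithm 1} \emph{(Receding horizon control with tapered constraints)
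\begin{enumerate}
\item (initialization) given $x(0)\in\cF_\sigma$, let $t=0$;
\item compute a minimizer $z^*(\cdot|t)$ of $\cP(x(t))$;
\item apply the input contained in $z^*(0|t)$, increase $t$ by one and return to 2).
\end{enumerate}}

We write $V_t$ for the optimal value at time $t$ and $s_t\doteq z^*(N|t)$ for the terminal steady state, and we set $z^*(N+1|t)\doteq s_t$. The controller has no internal state. The purpose of \eqref{E:taper} is that shifting a solution by one step releases some slack along the whole horizon.

\begin{proposition}\label{P:candidate}
Let $x(t)\in\cF_\sigma$, let $\theta\in[0,1]$, and let $w$ be a maneuver of length $N$ and amplitude at most $\sigma/N$ ending at $\theta(z^s-s_t)$. Then the sequence $z^*(j+1|t)+w(j)$, $j=0,\dots,N$, is feasible for $\cP(x(t+1))$. In particular, Algorithm 1 is recursively feasible and is a horizon-$N$ scheme.
\end{proposition}
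\begin{pf}
The sequence is a trajectory from $x(t+1)$. For $j<N$ it lies in
\[
(1-\sigma(j+1)/N)\cZ+(\sigma/N)\cZ=(1-\sigma j/N)\cZ.
\]
Its last element is $(1-\theta)s_t+\theta z^s\in\cS\cap(1-\sigma)\cZ$. The choice $\theta=0$, $w=0$ is always available.
\end{pf}

\begin{remark}
For tracking we use $\varphi(s)=\|s-z^s\|_N$. It is implemented by adding a maneuver to the decision variables, which roughly doubles their number. If $m=1$, it is just a constant multiple of $\|s-z^s\|$. For economic MPC we use $\varphi=l$, which gives the cost function of \cite{FT12}.
\end{remark}

\section{Guaranteed properties and limits of a short horizon}\label{S:Main}

We start with a limit on the speed at which any scheme can move its terminal steady state.

\begin{proposition}\label{P:limit}
Suppose that some plan from $x(0)$ ends at $\bar s$, and that a horizon-$N$ scheme has finite capture time $\tau$. Then, for every integer $1\leq L\leq N$,
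\begin{equation}\label{E:limit}
\|z^s-\bar s\|_{N+L}\leq 2\kappa\,\tau/L.
\end{equation}
Moreover, $\|z^s-\bar s\|_M\leq2\kappa$ for every $M\geq\max(T,N)$.
\end{proposition}
\begin{pf}
Choose times $0=t_0\leq t_1\leq\dots\leq t_r=\tau-N$ with $t_{i+1}-t_i\leq L$ and $r=\max(1,\lceil(\tau-N)/L\rceil)\leq\tau/L$. Let $p_i$ be the trajectory that follows the closed loop before time $t_i$, and a plan from $x(t_i)$ afterwards. For $p_0$ we take the given plan, and for $p_r$ a plan ending at $z^s$. The difference $p_{i+1}-p_i$ vanishes before $t_i$, has zero state at $t_i$, and is constant from $t_{i+1}+N$ on. After a time shift, it is a maneuver of length $N+L$ and amplitude at most $2\kappa$. The end points of these $r$ maneuvers add up to $z^s-\bar s$, which gives \eqref{E:limit}.

For the last claim, subtract the given plan from an admissible trajectory that reaches $x^s$ at time $T$ and then stays at $z^s$.
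\end{pf}

\begin{remark}\label{R:other}
The argument applies to other terminal conditions too. Let $h$ be a real polynomial of degree at most $H$ with $h(1)=1$. Suppose that a plan is only required to make $h(q)z$ constant from step $N+H$ on, and call this constant its end point. Applying $h(q)$ to $p_{i+1}-p_i$ gives $\|z^s-\bar s\|_{N+H+L}\leq2\kappa|h|_1\tau/L$. Terminal orbits of period $p$ are covered by $h=a_p$. Terminal regions, in which a fixed stabilizing linear feedback with closed-loop poles $\mu_i$ drives the state to a steady state, are covered by $h=a_K^n\prod_i(1-\mu_iq)/(1-\mu_i)$. Here $H=nK$, and \eqref{E:average} gives $|h|_1\leq e$ for any positive integer $K\geq2n\max_i|\mu_i/(1-\mu_i)|$. In the speed limit, such ingredients thus act as a longer horizon.
\end{remark}

Proposition \ref{P:limit} involves maneuvers longer than $N$, whereas Proposition \ref{P:candidate} needs length $N$. The next result closes this gap by cutting a piece out of a maneuver.

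\begin{proposition}\label{P:cut}
Let $L=\lfloor N/n\rfloor$. Then $\|s\|_N\leq(2n+1)\|s\|_{N+L}$ for all $s\in\cS$.
\end{proposition}
\begin{pf}
Let $w$ be a maneuver of length $M=N+L$ and least amplitude ending at $s$. Note that $M\geq(n+1)L$. For $i=0,\dots,n$, define the trajectory
\[
d_i(j)\doteq w(j+(i+1)L)-w(j+iL),
\]
which vanishes for $j<-(i+1)L$ and for $j\geq M-iL$. The $n+1$ vectors $E_0d_i(0)\in\R^n$ are linearly dependent. Dividing a linear relation among them by a coefficient of largest modulus, we get $\sum_ic_iE_0d_i(0)=0$ with all $|c_i|\leq1$ and with $c_k=1$ for some $k$. Define
\[
w'(j)\doteq\begin{cases}
w(j+kL)-\sum_{i<k}c_id_i(j),& j<0,\\[2pt]
w(j+(k+1)L)+\sum_{i>k}c_id_i(j),& j\geq0.
\end{cases}
\]
Both expressions are trajectories on $\mathbb{Z}$, and their states at $j=0$ differ by $\sum_ic_iE_0d_i(0)=0$. Hence $w'$ is a trajectory. It vanishes for $j<-kL$ and equals $s$ for $j\geq M-(k+1)L\geq0$. After a time shift, it is a maneuver of length $M-L=N$, with amplitude at most $(2n+1)\|s\|_M$.
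\end{pf}

We can now compare Algorithm 1 with all other schemes.

\begin{assumption}\label{A:tracking}(Cost in tracking MPC)
\begin{description}
\item[I)] $l(z^s)=0$, $l(z)>0$ for $z\neq z^s$, and $|l(z)-l(z')|\leq\|z-z'\|$ on $\cZ$;
\item[II)] $\varphi(s)=\|s-z^s\|_N$ and $\beta\geq6\kappa N/\sigma$.
\end{description}
\end{assumption}

Every norm and every positive definite quadratic form of $z-z^s$ satisfies I) after scaling.

\begin{thm}\label{T:instance}
Let Assumptions \ref{A:plant} and \ref{A:tracking} hold, and let $x(0)\in\cF_\sigma$. Let $\bar s$ be the terminal steady state of any feasible solution of $\cP(x(0))$, and let $g\doteq\|z^s-\bar s\|_N$. Denote by $\tau$ the capture time of Algorithm 1. Then:
\begin{description}
\item[\textbf{a)}] (convergence) $\sum_{t\geq0}l(z(t))\leq2\kappa N+\beta g$, and $z(t)\to z^s$;
\item[\textbf{b)}] (two-sided estimate)
\begin{equation}\label{E:twosided}
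N\max\Big(1,\frac{g}{12\kappa n^2}\Big)\leq\tau_N^*\leq\tau\leq3N+\frac{2Ng}{\sigma};
\end{equation}
\item[\textbf{c)}] (near-optimality on every plant) $\tau\leq27\kappa n^2\sigma^{-1}\tau_N^*$.
\end{description}
\end{thm}
\begin{pf}
\textbf{a)} Let $g_t\doteq\|z^s-s_t\|_N$ and $\alpha_t\doteq\min(g_t,\sigma/N)$. Apply Proposition \ref{P:candidate} with $\theta=\alpha_t/g_t$ (or $\theta=0$ if $g_t=0$) and with a maneuver of amplitude $\alpha_t$. Adding this maneuver raises each of the $N$ stage costs by at most $\alpha_t$, and lowers $\varphi$ by $\alpha_t$. Hence
\[
V_{t+1}\leq V_t-l(z(t))+l(s_t)+N\alpha_t-\beta\alpha_t.
\]
We have $l(s_t)\leq\min(g_t,2\kappa)\leq(2\kappa N/\sigma)\alpha_t$ and $N+2\kappa N/\sigma\leq\beta/2$. Therefore
\begin{equation}\label{E:decrease}
V_{t+1}\leq V_t-l(z(t))-\beta\alpha_t/2.
\end{equation}
Since $V_t\geq0$ and $V_0\leq2\kappa N+\beta g$, the bound on the sum follows. As $l$ is continuous on the compact set $\cZ$ and vanishes only at $z^s$, we get $z(t)\to z^s$.

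\textbf{b)} By \eqref{E:decrease}, there is a first time $k$ with $g_k\leq\sigma/N$, and
\[
k\leq\frac{2N}{\beta\sigma}(2\kappa N+\beta g)\leq\frac{2N}{3}+\frac{2Ng}{\sigma}.
\]
Proposition \ref{P:candidate} with $\theta=1$ gives $x(k+1)\in\cF^s$. Thus $\tau\leq N+k+1$, which proves the upper bound. For the lower bound, Propositions \ref{P:limit} and \ref{P:cut} with $L=\lfloor N/n\rfloor$ give
\[
g\leq(2n+1)\,2\kappa\tau_N^*/L\leq12\kappa n^2\tau_N^*/N.
\]

\textbf{c)} By \textbf{b)}, $\tau\leq3\tau_N^*+24\kappa n^2\tau_N^*/\sigma$.
\end{pf}

By Theorem \ref{T:instance}, the single number $g$, which is the value of a convex program of horizon $N$, determines the best capture time up to a factor $O(\kappa n^2/\sigma)$. No other cost function, weight update or switching logic can gain more than this factor.

\begin{remark}
If the horizon is doubled, the factor becomes independent of $n$. A feasible solution of $\cP(x(0))$, extended by its terminal value, is feasible with horizon $2N$. Proposition \ref{P:limit} with $L=N$ and the upper bound in \eqref{E:twosided} then show that Algorithm 1, designed with horizon $2N$, has capture time at most $14\kappa\sigma^{-1}\tau_N^*$.
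\end{remark}

We now turn to the comparison with the minimum time $T$. Iterating Proposition \ref{P:cut} would give a power of $T/N$ of order $n\log n$. The exact exponent requires a different construction.

\begin{proposition}\label{P:compress}
For all $M\geq N$ and $s\in\cS$,
\begin{equation}\label{E:compress}
\|s\|_N\leq(n+2)\,(8eM/N)^n\,\|s\|_M.
\end{equation}
\end{proposition}
\begin{pf}
By homogeneity, let $w$ be a maneuver of length $M$ and amplitude one ending at $s$. Its polynomial is
\[
W(q)=s-(1-q)\sum_{j=0}^{M-1}(s-w(j))q^j.
\]

\emph{Step 1: expansion at $q=1$.} Let $\rho\doteq n/M$, substitute $q=1-\rho\zeta$, and write $W=\sum_{k\geq0}w_k\zeta^k$. Then $w_0=s$, $w_k=0$ for $k>M$, and for $k\geq1$
\[
\|w_k\|\leq2\rho^k\sum_{j=0}^{M-1}\binom{j}{k-1}=2\rho^k\binom{M}{k}\leq\frac{2n^k}{k!}.
\]
Hence $\|w_k\|\leq2e^n$ for all $k\geq0$. Put $\xi_k\doteq(E_0-E_1)w_k\in\R^n$. Since $E_0-qE_1=(E_0-E_1)+\rho\zeta E_1$, comparing coefficients in \eqref{E:poly} gives $\xi_0=0$ and $\rho E_1w_k=-\xi_{k+1}$. Thus
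\begin{equation}\label{E:xi}
(E_0-qE_1)w_k=\xi_k-\zeta\xi_{k+1},\qquad k\geq0.
\end{equation}

\emph{Step 2: reduction to degree $n$.} Let $r\leq n$ be the dimension of the span of the vectors $\xi_k$. If $r=0$, put $W'\doteq s$. Otherwise, take a determinant function on this span, choose $k_1,\dots,k_r$ that maximize $|\det[\xi_{k_1},\dots,\xi_{k_r}]|$, and normalize so that this determinant equals one. Define
\[
D(\zeta)\doteq\det[\xi_{k_1}-\zeta\xi_{k_1+1},\dots,\xi_{k_r}-\zeta\xi_{k_r+1}],
\]
and let $D_i(\zeta)$ be the same determinant with its $i$-th column replaced by $\xi_1$. Then $D(0)=1$, $\deg D\leq r$ and $\deg D_i\leq r-1$. When these determinants are expanded by multilinearity, each term is a power of $\zeta$ times a determinant of $r$ of the vectors $\xi_k$, and the latter has modulus at most one. As polynomials in $\zeta$, they therefore satisfy $|D|_1\leq2^r$ and $|D_i|_1\leq2^{r-1}$. Put
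\[
W'\doteq D(\zeta)\,w_0+\zeta\sum_{i=1}^rD_i(\zeta)\,w_{k_i}.
\]
By \eqref{E:xi} and Cramer's rule,
\[
(E_0-qE_1)W'=-\zeta D\,\xi_1+\zeta\sum_{i=1}^rD_i\,(\xi_{k_i}-\zeta\xi_{k_i+1})=0.
\]
For $r=0$ the same identity follows directly from \eqref{E:xi}. In both cases $W'=\sum_{k=0}^nc_k\zeta^k$, with $c_0=s$ and
\[
\sum_k\|c_k\|\leq(2^n+n2^{n-1})\,2e^n=(n+2)(2e)^n.
\]

\emph{Step 3: smoothing.} Let $L=\lfloor N/n\rfloor$. As a polynomial in $q$, $a_L^nW'$ has degree at most $n(L-1)+n\leq N$ and takes the value $s$ at $q=1$. By \eqref{E:poly}, it encodes a maneuver of length $N$ ending at $s$. Since $\zeta=(1-q)/\rho$, \eqref{E:average} shows that, as a polynomial in $q$,
\[
|\zeta^ka_L^n|_1\leq\Big(\frac{2}{\rho L}\Big)^k\leq\Big(\frac{4M}{N}\Big)^n,\qquad 0\leq k\leq n.
\]
The amplitude is therefore at most $(n+2)(2e)^n(4M/N)^n$.
\end{pf}

\begin{thm}\label{T:worst}
Let $n\leq N\leq M$ be positive integers and let $\sigma\in(0,1)$.
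\begin{description}
\item[\textbf{a)}] (upper bound) Under Assumptions \ref{A:plant} and \ref{A:tracking}, for every $x(0)\in\cF_\sigma$ with $T\leq M$, the capture time of Algorithm 1 satisfies
\[
\tau\leq\frac{5\kappa(n+2)}{\sigma}\,N\Big(\frac{8eM}{N}\Big)^n.
\]
\item[\textbf{b)}] (lower bound) There are a controllable single-input plant with $n$ states, a symmetric box $\cZ$ and a target in $(1-\sigma)\cZ$ such that, from $x(0)=0$, we have $T\leq M$ and
\[
\tau_N^*\geq\frac N2\Big(\frac{M}{8eN}\Big)^n.
\]
\end{description}
\end{thm}
\begin{pf}
\textbf{a)} The last claim of Proposition \ref{P:limit} and Proposition \ref{P:compress} give $g\leq2\kappa(n+2)(8eM/N)^n$. It suffices to insert this bound in \eqref{E:twosided}.

\textbf{b)} Consider the chain of integrators $(1-q)^ny=u$, with state $x(t)=(y(t-1),\dots,y(t-n))$. Let $L=\lfloor M/n\rfloor$ and $Y\doteq(L/2)^n\geq(M/(4n))^n$. The constraints are $|u|\leq1$ and $|x_i|\leq Y/(1-\sigma)$, and the target is $y=Y$, $u=0$.

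Let $y$ be the step response of the filter $Ya_L(q)^n$. It stays in $[0,Y]$, and \eqref{E:average} gives $|u|\leq Y(2/L)^n=1$. The state reaches $x^s$ by time $nL$, so $T\leq M$.

On the other hand, a maneuver of length $2N$ ending at $z^s$ has $y(2N-n)=Y$. If its amplitude is $\gamma$, then $|u|\leq\gamma$, and summing $n$ times gives $Y\leq\gamma\binom{2N}{n}\leq\gamma(2eN/n)^n$. Hence $\|z^s\|_{2N}\geq(M/(8eN))^n$. Proposition \ref{P:limit}, with $\bar s=0$, $L=N$ and $\kappa=1$, concludes the proof.
\end{pf}

In the worst case, the slowdown $\tau_N^*/T$ thus grows like $(T/N)^{n-1}$. Many plants behave much better, and we now identify them in the single-input case.

Let $\nu\doteq\sqrt{n+m}$. By John's theorem \cite{Joh48}, there is a Euclidean norm $|\cdot|$ such that $|z|\leq\|z\|\leq\nu|z|$ for all $z$. Let $u=Kx$ be the stabilizing feedback that minimizes $\sum_{t\geq0}|z(t)|^2$ in the absence of constraints.

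\begin{definition}(Time constants)
For each eigenvalue $\lambda_j$ of $A+BK$, counted with multiplicity, let $T_j\doteq1/|\log\lambda_j|$, where the principal logarithm is used and $T_j\doteq0$ if $\lambda_j=0$. These numbers are ordered so that $T_1\geq\dots\geq T_n$.
\end{definition}

Let also $\Gamma_M\doteq\sup\{\|s\|_M:s\in\cS,\ \|s\|\leq1\}$.

\begin{proposition}\label{P:constants}
For every $M\geq1$ and every $N\geq n$,
\begin{equation}\label{E:constants}
\Gamma_M\geq\frac1{5\nu}\prod_{j=1}^n\max\Big(1,\frac{T_j}{M}\Big)^{1/m},\qquad
\Gamma_N\leq(2n+1)\nu\prod_{j=1}^n\Big(1+\frac{2\pi nT_j}{N}\Big).
\end{equation}
\end{proposition}
\begin{pf}
See the Appendix.
\end{pf}

\begin{thm}\label{T:constants}
Let Assumptions \ref{A:plant} and \ref{A:tracking} hold with $m=1$. Let $x(0)$ be the state component of some $\bar s\in\cS\cap(1-\sigma)\cZ$, and let $\Delta\doteq\|z^s-\bar s\|$. Then, with absolute constants $c,C>0$:
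\begin{description}
\item[\textbf{a)}] (product formula)
\[
\frac{\Delta N}{10\kappa\nu}\prod_{j=1}^n\max\Big(1,\frac{T_j}{2N}\Big)\leq\tau_N^*\leq\tau\leq3N+\frac{2(2n+1)\nu\Delta N}{\sigma}\prod_{j=1}^n\Big(1+\frac{2\pi nT_j}{N}\Big);
\]
\item[\textbf{b)}] (the slowest time constant need not be covered) if $N\geq2\pi n^2T_j$ for all $j\geq2$, then
\[
\tau\leq C\kappa n^3\sigma^{-1}\max(T,N);
\]
\item[\textbf{c)}] (every other time constant contributes)
\[
\tau_N^*\geq\frac{c\,\sigma\Delta}{\kappa^2n^4}\;T\prod_{j=2}^n\max\Big(1,\frac{T_j}{2N}\Big).
\]
\end{description}
\end{thm}
\begin{pf}
\textbf{a)} The constant sequence $\bar s$ is feasible for $\cP(x(0))$. Since $\cS$ is a line, $\|z^s-\bar s\|_M=\Delta\Gamma_M$ for all $M\geq n$. The lower bound follows from \eqref{E:limit} with $L=N$ and from \eqref{E:constants}. The upper bound follows from \eqref{E:twosided} and \eqref{E:constants}.

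\textbf{b)} Let $M=\max(T,N)$. Proposition \ref{P:limit} gives $\Delta\Gamma_M\leq2\kappa$, so that $\Delta T_1\leq10\kappa\nu M$ by \eqref{E:constants}. In the upper bound of \textbf{a)}, the factors with $j\geq2$ have product at most $e$. Using $\Delta\leq2\kappa$, we obtain
\[
\tau\leq3M+\frac{2e(2n+1)\nu}{\sigma}\,(2\kappa+20\pi n\kappa\nu)\,M,
\]
and the claim follows from $\nu^2=n+1$.

\textbf{c)} If $T_1\leq2N$, the product equals one, and the claim follows from $\tau_N^*\geq T$ and $\Delta\leq2\kappa$. Otherwise, apply the upper bound of \textbf{a)} to the controller designed with horizon $N'=\lceil2\pi n^2T_1\rceil$, which satisfies $n\leq N'\leq7n^2T_1$. Any capture time is at least $T$, so
\[
T\leq7n^2T_1\big(3+4e\kappa(2n+1)\nu/\sigma\big).
\]
The lower bound of \textbf{a)} equals $\frac{\Delta T_1}{20\kappa\nu}\prod_{j\geq2}\max(1,T_j/(2N))$. Eliminating $T_1$ gives the claim.
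\end{pf}

The proof of \textbf{b)} also shows that a fixed terminal state constraint, which needs $N\geq T$, requires $N\geq\Delta T_1/(10\kappa\nu)$. With the generalized constraint, a horizon proportional to $T_2$ already gives a capture time within a factor $O(\kappa n^3/\sigma)$ of $\max(T,N)$, however large $T_1/T_2$ may be. If the horizon is shortened further, the slowdown is multiplied by about $T_j/N$ for each additional time constant that it no longer covers.

Our last theorem concerns economic costs. Here the controller does not use the optimal steady state.

\begin{assumption}\label{A:economic}(Cost in economic MPC)
The convex stage cost is normalized so that $0\leq l\leq1$ on $\cZ$, the terminal cost is $\varphi=l$, and $z^s$ minimizes $l$ over $\cS\cap(1-\sigma)\cZ$.
\end{assumption}

By convexity, $l(z^s)$ exceeds the minimum of $l$ over $\cS\cap\cZ$ by at most $\sigma$.

\begin{thm}\label{T:economic}
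Let Assumptions \ref{A:plant} and \ref{A:economic} hold. Let $\Theta\geq2\kappa N\Gamma_N/\sigma$, $\epsilon\in(0,1]$ and $\beta=\Theta/\epsilon$. For every $x(0)\in\cF_\sigma$, Algorithm 1 has the following properties:
\begin{description}
\item[\textbf{a)}] (terminal cost) $l(s_t)\leq l(z^s)+(4+\log N)\epsilon$ for all $t\geq\Theta\log(1/\epsilon)$;
\item[\textbf{b)}] (accumulated loss) for all $M\geq1$,
\[
\sum_{t=0}^{M-1}\big(l(z(t))-l(z^s)\big)\leq\Theta\big(5+\log(N/\epsilon)\big)+M(1+\log N)\epsilon.
\]
\end{description}
\end{thm}
\begin{pf}
Let $e_t\doteq l(s_t)-l(z^s)\in[0,1]$, $Y_t\doteq V_t-\beta l(z^s)$ and $H\doteq1+\log N$. Note that $\beta e_t\leq Y_t\leq N+\beta e_t$ and $\beta\geq\Theta\geq2N$.

Since $\|z^s-s_t\|_N\leq2\kappa\Gamma_N$, Proposition \ref{P:candidate} applies with $\theta=1/\Theta$. For the corresponding maneuver and for $j<N$, \eqref{E:taper} gives $z^*(j+1|t)+(j+1)w(j)\in\cZ$. By convexity, adding $w(j)$ raises the $j$-th stage cost by at most $1/(j+1)$, and these increments add up to at most $H$. The terminal term decreases by at least $\beta e_t/\Theta=e_t/\epsilon$. Taking the better of this candidate and the one with $w=0$, we get
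\begin{equation}\label{E:eco}
Y_{t+1}\leq Y_t-\big(l(z(t))-l(z^s)\big)+e_t-\max(0,\,e_t/\epsilon-H).
\end{equation}

\textbf{a)} We have $l(s_t)-l(z(t))\leq1$ and $e_t/\epsilon\geq(Y_t-N)/\Theta$. Hence \eqref{E:eco} implies $Y_{t+1}\leq(1-1/\Theta)Y_t+1+H+N/\Theta$, and
\[
Y_t\leq e^{-t/\Theta}(N+\beta)+(1+H)\Theta+N.
\]
For $t\geq t_0\doteq\lceil\Theta\log(1/\epsilon)\rceil$, the right-hand side is at most $(3+H)\Theta$. Dividing by $\beta$ gives the claim.

\textbf{b)} The terms with $t<t_0$ contribute at most $t_0\leq\Theta(1+\log(1/\epsilon))$. Since $\epsilon\leq1$, we have $e_t-\max(0,e_t/\epsilon-H)\leq H\epsilon$. Summing \eqref{E:eco} from $t_0$ on, the remaining terms contribute at most $Y_{t_0}+MH\epsilon\leq(3+H)\Theta+MH\epsilon$.
\end{pf}

The time scale $\Theta$ can be estimated with Proposition \ref{P:compress} or Proposition \ref{P:constants}. For instance, if every steady state with $\|s\|\leq1/2$ can be reached admissibly from the origin within $M\geq N$ steps, then $\Gamma_M\leq2\kappa$ and hence $\Gamma_N\leq2\kappa(n+2)(8eM/N)^n$. The economic transient is therefore bounded by the same power law as the tracking one, up to a logarithm.

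\section{Examples}\label{S:Example}

\subsection{Tracking MPC of a double integrator}

The first example of \cite{FT12} can be written as
\[
x_1(t+1)=x_1(t)+x_2(t)+v(t),\qquad x_2(t+1)=x_2(t)-v(t),
\]
where $v=u_1-u_2\in[-4,4]$ and $|x_1|,|x_2|\leq R$. Consider the transfer from $(R/2,0)$ to the origin. Let $k=\lceil\sqrt{R/8}\rceil$. Applying $v=R/(2k^2)$ for $k$ steps, and its opposite for $k$ more, gives an admissible transfer. Hence $T\leq2k$.

Every state in $\cF$ has $|x_2|\leq4N$, so under a horizon-$N$ scheme $x_1$ changes by at most $4N+4$ per step. It follows that $\tau_N^*\geq R/(8N+8)$. For $\sigma=1/2$ and $2\leq N\leq2k$, Theorem \ref{T:worst} shows that Algorithm 1 attains this order. The capture time is thus of order $R/N$, against a minimum time $O(\sqrt R)$. With the values $R=100$ and $N=4$ used in \cite{FT12}, this transfer has $T\leq8=2N$, so the regime $N\ll T$ is not yet entered.

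\subsection{A stall of the untapered receding horizon law}

Algorithm 2 of \cite{FT12} solves \eqref{E:FHOCP} with $\sigma=0$ and $\varphi=l$, under the additional constraint that the terminal stage cost does not increase in time. The convergence theorem of \cite{FT12} is proved for a modified algorithm with a holding step, which is never triggered in the linear example of that paper. We show that some such mechanism is needed even for linear convex problems. Related failures of schemes with periodic terminal conditions are discussed in \cite{KMA20b}.

Let $N=2k+1\geq7$, let $P$ be a cyclic permutation of the coordinates of $\R^3$, and let $\one=(1,1,1)$. With $|\cdot|_1$ and $|\cdot|_\infty$ denoting the usual vector norms, consider
\begin{equation}\label{E:stall}
\begin{array}{c}
y(t+2)=Py(t)+u(t),\qquad x(t)=(y(t),y(t+1))\in\R^6,\qquad |x|_\infty\leq2k,\\[3pt]
u\in\U\doteq\{u\in\R^3:|5u-2(\one^\top u)\one|_\infty\leq3\},\qquad l(x,u)=|x|_1+5N|u|_1.
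\end{array}
\end{equation}
The plant is controllable, $\U$ is a symmetric polytope invariant under $P$, and the optimal steady state is the origin. The steady states have the form $x=(c,c)$, $u=(I-P)c$.

The improvement condition in Assumption 7 of \cite{FT12} holds. Indeed, $P^3=I$, so four zero inputs followed by two inputs $-\delta c$ lead from $(c,c)$ to $(1-\delta)(c,c)$. One can take $\delta=1$ if $c\in\U$, and a fixed $\delta>0$ otherwise.

Let $O$ be the set of the three cyclic shifts of $(k,k,0)$.

\begin{proposition}\label{P:stall}
For problem \eqref{E:stall} and any $x(0)\in O\times O$, Algorithm 2 of \cite{FT12} with any weights $\beta(t)\geq10$ applies $u(t)=0$ for all $t$. Its stage cost stays equal to $4k$ and its capture time is infinite. Nevertheless, $T<2N$ and $x(0)\in\cF_\sigma$ for $\sigma\leq1/6$.
\end{proposition}
\begin{pf}
A plan splits into two chains. The even chain $y(0),y(2),\dots,y(N+1)$ has $p=k+1$ inputs, and the odd chain $y(1),y(3),\dots,y(N)$ has $p=k$ inputs. Both end at the same point $c$. In coordinates that rotate with $P$, each chain reads $\hat y_{i+1}=\hat y_i+\hat u_i$, with $\hat u_i\in\U$, $\hat y_0=(k,k,0)$, and $\hat y_p$ a cyclic shift of $c$.

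Consider the reference plan in which each chain uses the input $e_3=(0,0,1)$ in its last $k$ steps, and $u(0)=0$. It ends at $c=k\one$, with terminal stage cost $6k$.

Now take any plan. Let $r$ be the difference between the largest and the smallest entry of $c$, so that $|(I-P)c|_1=2r$. Let $b$ be the sum, over all inputs $\hat u_i$ of both chains, of the moduli of their first two entries. The linear function $\psi(u)=u_3-\frac23(u_1+u_2)$ is at most one on $\U$. Summing over the odd chain gives $\psi(\hat y_p-k\one)\leq0$. Since $\psi(\one)=-1/3$, it follows that every entry of $c$ is at least $k-4r$. Moreover, $\one^\top u\leq1+2(|u_1|+|u_2|)$ on $\U$. These two facts give the following bounds:
\begin{itemize}
\item in each chain, $|\hat y_i|_1\geq\one^\top\hat y_i\geq3k-(p-i)-12r-2b$ for $i\geq1$;
\item the sum of $|\hat u_i|_1$ over both chains is at least $2k-8r+b$;
\item the terminal stage cost is $2|c|_1+10Nr\geq6k+(10N-24)r$.
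\end{itemize}
The reference plan attains all three with $r=b=0$. It has the least terminal stage cost among all plans, so it satisfies the monotonicity constraint whenever any plan does. The stage costs contain $2N$ terms of the form $|y(j)|_1$, counted with multiplicity. Hence the cost of the plan exceeds that of the reference by at least
\[
-2N(12r+2b)+5N(b-8r)+\beta(10N-24)r=Nb+\big(\beta(10N-24)-64N\big)r.
\]
The coefficient of $r$ is positive for $\beta\geq10$ and $N\geq7$. An optimal plan must therefore have $r=b=0$ and attain each of the bounds. In the even chain, $\hat y_1$ then has its first two entries equal to $k$ and satisfies $|\hat y_1|_1=2k$, which forces $u(0)=0$. Thus $x(1)\in O\times O$, and the argument repeats. No plan from $O\times O$ ends at the origin, so the capture time is infinite.

Finally, each chain can be brought to zero by $2k$ inputs of the form $-e_i\in\U$, so $T\leq4k<2N$. It can also be brought to $\frac32k\one$ by $k$ inputs $e_3+\frac12\one\in\frac56\U$. This gives a plan contained in $\frac56\cZ$, so that $x(0)\in\cF_\sigma$ for $\sigma\leq1/6$.
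\end{pf}

The terminal steady state in this example lies in $\frac12\cZ$, so keeping only the terminal steady state away from the boundary does not prevent the stall. From the same initial states, the tracking version of Algorithm 1 with $\sigma=1/6$ has capture time $O(N)$ by Theorem \ref{T:worst}, and its economic version obeys Theorem \ref{T:economic} once $l$ is normalized.

\section{Conclusions}\label{S:Conclusions}

For controllable linear plants with compact convex constraints around the origin and horizons $N\geq n$, we have determined how much time a generalized terminal state constraint trades for its short horizon. At fixed margin and asymmetry, a static law with tapered constraints is within a factor $O(n^2)$ of the best scheme on every plant, and the worst-case slowdown grows like $(T/N)^{n-1}$. With a single input, the slowdown is governed by the time constants that exceed the horizon, except the slowest one. The proofs rely on superposition, and they do not cover nonlinear plants. The best numerical constants, and the best dependence on $n$ in Theorem \ref{T:instance}, remain to be found.

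\section*{Appendix}

\emph{Proof of Proposition \ref{P:constants}}. Let $A_K\doteq A+BK$ and $\chi(q)\doteq\det(I-qA_K)=\prod_j(1-\lambda_jq)$, and write $v\doteq u-Kx$. Completing the square in the Riccati equation gives symmetric matrices $\Pi$ and $\Lambda\succ0$ such that
\[
|z|^2+(E_1z)^\top\Pi E_1z-(E_0z)^\top\Pi E_0z=v^\top\Lambda v\qquad\text{for all }z.
\]
Let $\langle\cdot,\cdot\rangle$ be the complex bilinear extension of the inner product of $|\cdot|$. If $q\neq0$ and two complex vectors satisfy $E_0z=qE_1z$ and $E_0z'=q^{-1}E_1z'$, the terms containing $\Pi$ cancel in the polarized identity. Hence
\begin{equation}\label{E:lossless}
\langle z',z\rangle=v'^\top\Lambda v.
\end{equation}

\emph{Upper bound.} Take $s=(x_s,u_s)\in\cS$ and let $v_s=u_s-Kx_s$. Let $\gamma(t)$ be the trajectory from the zero state with $v(0)=v_s$ and $v(t)=0$ for $t>0$, and let $G(q)=\sum_{t\geq0}\gamma(t)q^t$. Then $(E_0-qE_1)G=0$, and $\chi G$ is a polynomial of degree at most $n$. Moreover $G(1)=s$, because $s$ is the unique steady state with $v=v_s$. By \eqref{E:lossless}, $|G(q)|^2=v_s^\top\Lambda v_s=|s|^2$ on the unit circle.

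We now argue as in \cite{BD87}. The Hankel operator $(\gamma(i+j+1))_{i,j\geq0}$ has rank at most $n$ and norm at most $|s|$, so its trace norm is at most $n|s|$. The trace norm bounds both the sum of the norms of the diagonal blocks, $\sum_i|\gamma(2i+1)|$, and that of the superdiagonal blocks, $\sum_i|\gamma(2i+2)|$. Together with $|\gamma(0)|\leq|s|$, this gives
\begin{equation}\label{E:hankel}
\sum_{t\geq0}|\gamma(t)|\leq(2n+1)|s|.
\end{equation}
Let $L=\lfloor N/n\rfloor$, and define
\[
W(q)\doteq G(q)\prod_{j=1}^nh_j(q),\qquad h_j(q)\doteq\frac{1-\lambda_jq}{1-\lambda_j}\,a_L(q)=a_L(q)+\frac{\lambda_j}{1-\lambda_j}(1-q)a_L(q).
\]
This is a real polynomial of degree at most $nL\leq N$, and it satisfies \eqref{E:poly}. If $\lambda_j=e^{-a-\mathrm{i}b}$, with $a>0$ and $|b|\leq\pi$, then
\[
|\lambda_j^{-1}-1|^2=(e^a-1)^2+4e^a\sin^2(b/2)\geq(2/\pi)^2(a^2+b^2).
\]
Hence $|\lambda_j/(1-\lambda_j)|\leq\pi T_j/2$, which also holds for $\lambda_j=0$. By \eqref{E:average}, $|h_j|_1\leq1+\pi T_j/L\leq1+2\pi nT_j/N$. With \eqref{E:hankel} and $|\cdot|\leq\|\cdot\|\leq\nu|\cdot|$, the upper bound in \eqref{E:constants} follows.

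\emph{Lower bound.} We may assume $\Gamma_M<\infty$. Let $s^1,\dots,s^m$ be an orthonormal basis of $\cS$. Each $s^i$ is the end point of a maneuver $w^i$ of length $M$ with $|w^i(j)|\leq\nu\Gamma_M$ for all $j$. Its polynomial is
\[
W_i(q)=(1-q)\sum_{j=0}^{M-1}w^i(j)q^j+q^Ms^i.
\]
For complex $\omega$ with $|\omega|\leq1/M$, we get
\begin{equation}\label{E:disc}
|W_i(e^\omega)|\leq\nu\Gamma_M\Big((e^{1/M}-1)\sum_{j=0}^{M-1}e^{j/M}+e\Big)=(2e-1)\nu\Gamma_M\leq5\nu\Gamma_M.
\end{equation}

Let $X(q)$ and $V(q)$ be the polynomial matrices whose columns are the $x$- and $v$-components of $W_1,\dots,W_m$. They satisfy $(I-qA_K)X=qBV$. By controllability, $[\,I-qA_K\ \ qB\,]$ has full row rank at every complex $q$. Hence there are polynomial matrices $Y_1,Y_2$ with $(I-qA_K)Y_1+qBY_2=I$. Taking determinants in
\[
\begin{bmatrix}I-qA_K&-qB\\0&I\end{bmatrix}
\begin{bmatrix}Y_1&X\\-Y_2&V\end{bmatrix}
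=\begin{bmatrix}I&0\\-Y_2&V\end{bmatrix}
\]
shows that $\chi$ divides $\det V$.

By \eqref{E:lossless}, the entire function
\[
\Psi(\omega)\doteq\det\big[\langle W_i(e^{-\omega}),W_j(e^{\omega})\rangle\big]_{i,j=1}^m
\]
equals $\det\Lambda\,\det V(e^{-\omega})\det V(e^{\omega})$. It therefore vanishes at $\pm\log\lambda_j$ for all $\lambda_j\neq0$, with multiplicities counted. Moreover, $\Psi(0)=1$. The Cauchy--Binet formula, Hadamard's inequality and \eqref{E:disc} give $|\Psi(\omega)|\leq(5\nu\Gamma_M)^{2m}$ for $|\omega|=1/M$. Jensen's formula on this circle now yields
\[
\prod_{j=1}^n\max(1,T_j/M)^2\leq(5\nu\Gamma_M)^{2m},
\]
which is the lower bound in \eqref{E:constants}.\hfill$\Box$

\end{document}
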